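# A System Parameterization without Slater or Excitation Conditions, and a Converse on the Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes the linear systems that are consistent with noisy data when the noise satisfies a quadratic matrix inequality (QMI). Brändle and Allgöwer obtained such a description for an exact regressor of full row rank under a Slater condition. We remove all three assumptions and allow any symmetric multiplier. The resulting parameterization is exact if the regressor is noise-free or the noise block of the multiplier is negative definite. In all other cases, it yields the closure of the consistent set after one rank condition is added. We give necessary and sufficient conditions for the parameterized set to be a single primal or dual QMI. Lastly, we prove a converse for noise-free regressors of dimension at least two: a closed noise set with connected and dense interior always leads to a single primal QMI only if it is given by one itself.

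## I. INTRODUCTION

Finitely many noisy measurements rarely determine a dynamical system. Direct data-driven methods therefore certify a property for every system that could have produced the data, which requires a usable description of that set. Descriptions built on a right inverse of the regressor are in general supersets [2], [3]. The informativity framework gives an exact *dual* QMI, that is, one in the transposed parameter matrix [4], [5]. Estimator synthesis, however, calls for a *primal* QMI in the parameter matrix itself.

Brändle and Allgöwer [1, Theorem 1] derived an exact primal QMI. Their noise multiplier may be singular and of any inertia, but the regressor must be noise-free and of full row rank, and a Slater condition must hold. Their later work treats rank-deficient regressors by outer approximations that use a prior on the parameters [9]. It treats noisy regressors by a linear fractional transformation, which needs rank assumptions and leaves consistency as an implicit constraint [8].

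In the dual space, Bisoffi et al. [6] handle noisy regressors under an energy bound and a signal-to-noise condition. The closest recent result is due to Kaminaga and Sasahara [7, Theorem 3.5]. They remove the signal-to-noise condition and obtain an exact dual QMI for convex matrix-ellipsoidal noise sets that are bounded or enter every regressand channel. Other noise models, such as Frobenius norm bounds [10], are handled by different descriptions. These results give sufficient conditions for particular representations. They do not determine when a single QMI is possible.

In this work, we make three contributions.

1. Theorem 1 extends [1, Theorem 1] to arbitrary data and to noise in both regressor and regressand. Unlike [6], [7], it covers nonconvex noise sets, in general up to closure.
2. Theorem 2 decides when the parameterized set is a single primal or dual QMI. It also identifies cases in which every outer approximation of that type is trivial.
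3. Theorem 3 is a converse of [1, Theorem 1]. For at least two regressors, and among closed noise sets with connected and dense interior, the conclusion of that theorem holds only for QMI noise sets.

Our tools come from indefinite linear algebra [12], [13]. Solvability of one given QMI can already be decided by Tian's rank and inertia formulas [11]. Our subject is the structure of the whole set of consistent parameters.

## II. NOTATION

We write $A^\dagger$ for the Moore–Penrose inverse, $\|A\|$ for the spectral norm, and cl and int for closure and interior. Matrices with no columns are allowed. For a matrix $A$, let

$$\Gamma_A=\begin{bmatrix}A\\ I\end{bmatrix},\qquad \Lambda_A=\begin{bmatrix}I&-A\end{bmatrix}.$$

The *graph* of $A$ is $\operatorname{im}\Gamma_A=\ker\Lambda_A$. For symmetric $\Pi$, we call $\mathcal Q(\Pi)=\{A\mid\Gamma_A^\top\Pi\Gamma_A\succeq0\}$ a *primal QMI set* and $\{A\mid\Lambda_A\Pi\Lambda_A^\top\succeq0\}$ a *dual QMI set*. Both classes are invariant under translation and change of sign.

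The number of nonnegative eigenvalues of $\Pi$ is $\mu(\Pi)$. If the columns of $B$ are a basis of a subspace $\mathcal L$, we set $\mu_\Pi(\mathcal L)=\mu(B^\top\Pi B)$. This is the largest dimension of a subspace of $\mathcal L$ on which $z^\top\Pi z\ge0$. Furthermore, $\mathcal L^\Pi=\ker B^\top\Pi$.

We use repeatedly that a matrix which is polynomial in a scalar $t$ and has full rank for one $t$ has full rank for all but finitely many $t$.

## III. DATA-DRIVEN SYSTEM PARAMETERIZATION

Let $Y\in\mathbb R^{p\times N}$ and $X\in\mathbb R^{n\times N}$ be the measured regressand and regressor. We consider the model

$$Y-E_yW=\Theta_{\rm tr}(X-E_xW),\qquad W\in\mathcal W:=\mathcal Q(\Phi)\subseteq\mathbb R^{q\times N}.\tag{1}$$

The known matrix $E=\begin{bmatrix}E_y\\E_x\end{bmatrix}$ has full column rank and specifies where the noise enters. The known multiplier $\Phi$ is any symmetric matrix of size $q+N$, and $\Phi_{11}$ is its upper left $q\times q$ block. The setting of [1] is $E_y=I$, $E_x=0$.

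With $Z=\begin{bmatrix}Y\\X\end{bmatrix}$, the consistent set is

$$\Sigma=\{\Theta\in\mathbb R^{p\times n}\mid\exists W\in\mathcal W:\ \Lambda_\Theta(Z-EW)=0\}.$$

It contains $\Theta_{\rm tr}$ and is therefore nonempty.

Let $T=[-E\ \ Z]$, and let the columns of $K$ be a basis of $\ker T$. From the data we compute

$$\begin{aligned}M&=K^\top\Phi K,&H&=(I-KM^\dagger K^\top\Phi)T^\dagger,&d&=N-\mu(M),\\ P&=H^\top\Phi H,&L&=\begin{bmatrix}I-TT^\dagger\\K^\top\Phi H\end{bmatrix}.\end{aligned}\tag{2}$$

These define the cone $\mathcal C=\{z\in\mathbb R^{p+n}\mid Lz=0,\ z^\top Pz\ge0\}$ and the set

$$\hat\Sigma=\{\Theta\mid\exists U\in\mathbb R^{n\times d}:\ U^\top U=I,\ L\Gamma_\Theta U=0,\ U^\top\Gamma_\Theta^\top P\Gamma_\Theta U\succeq0\}.\tag{3}$$

Thus $\Theta\in\hat\Sigma$ if and only if its graph contains a $d$-dimensional subspace of $\mathcal C$. This is an eigenvalue test: the restriction of $\Gamma_\Theta^\top P\Gamma_\Theta$ to $\ker L\Gamma_\Theta$ must have at least $d$ nonnegative eigenvalues.

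Let $J=[0\ \ I_N]$ and $\mathcal V=\ker J=\mathbb R^q\times\{0\}$. Since $E$ has full column rank, $\ker T\cap\mathcal V=\{0\}$, and in particular $d\ge0$. We need three lemmas.

**Lemma 1.** *Let $\Pi$ be symmetric, and let $S_0,S_1$ have equal size and satisfy $S_i^\top\Pi S_i\succeq0$. There is an orthogonal $O$ such that $S(t)=(1-t)S_0+tS_1O$ satisfies*

$$S(t)^\top\Pi S(t)\succeq t^2O^\top S_1^\top\Pi S_1O\succeq0\qquad\text{for all }t\in[0,1].$$

*Proof.* Take a singular value decomposition $S_0^\top\Pi S_1=O_0DO_1^\top$ and set $O=O_1O_0^\top$. Then the cross term $S_0^\top\Pi S_1O=O_0DO_0^\top$ is positive semidefinite. ∎

The next lemma is an inertia count of a standard type [12]. It takes the place of the Schur complement in [1].

**Lemma 2.** *For every subspace $\mathcal G\subseteq\mathbb R^{p+n}$ with preimage $T^{-1}\mathcal G$,*

$$\mu_\Phi(T^{-1}\mathcal G)=\mu(M)+\mu_P(\mathcal G\cap\ker L).$$

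*Proof.* Using the eigenvectors of $M$, choose a basis $[K_1\ K_0]$ of $\ker T$ in which $\Phi$ has the matrix $\operatorname{diag}(M_1,0)$ with $M_1$ invertible. From $K^\top\Phi H=(I-MM^\dagger)K^\top\Phi T^\dagger$ we get $K_1^\top\Phi H=0$. Hence

$$\ker L=\{z\in\operatorname{im}T\mid K_0^\top\Phi Hz=0\}.$$

Extend a basis $S_1$ of $\mathcal G\cap\ker L$ to a basis $[S_1\ S_2]$ of $\mathcal G\cap\operatorname{im}T$. Then $A=K_0^\top\Phi HS_2$ has full column rank. Since $TH=TT^\dagger$, the matrix $[K_1\ HS_1\ K_0\ HS_2]$ is a basis of $T^{-1}\mathcal G$. In this basis, $\Phi$ has the matrix

$$\begin{bmatrix}M_1&0&0&0\\0&S_1^\top PS_1&0&*\\0&0&0&A\\0&*&A^\top&*\end{bmatrix}.$$

As $A$ has full column rank, adding combinations of the columns of $K_0$ to $HS_1$ and $HS_2$ removes the blocks $*$ and changes nothing else. This leaves

$$\operatorname{diag}\left(M_1,\ S_1^\top PS_1,\ \begin{bmatrix}0&A\\A^\top&0\end{bmatrix}\right).\tag{4}$$

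The last block has $\operatorname{rank}A$ negative eigenvalues, and thus $\dim\ker M$ nonnegative ones. ∎

Call a subspace $\mathcal L\subseteq\mathbb R^{q+N}$ *feasible* if it contains the graph of some $W\in\mathcal W$. Call it *regular* if $J\mathcal L=\mathbb R^N$ and $\mathcal L\cap\mathcal L^\Phi\cap\mathcal V=\{0\}$. The following is a solvability criterion of the kind studied in [11].

**Lemma 3.** *A regular subspace $\mathcal L$ with $\mu_\Phi(\mathcal L)\ge N$ is feasible.*

*Proof.* Let the $r$ columns of $B_0$ be a basis of $\mathcal L\cap\mathcal L^\Phi$. By regularity, $JB_0$ has rank $r$. Consider the matrices $B$ that have $N-r$ columns, all in $\mathcal L$. Those with $B^\top\Phi B\succ0$ form an open set, which is nonempty because $\mu_\Phi(\mathcal L)\ge N$. The polynomial $\det J[B_0\ B]$ is not identically zero because $J\mathcal L=\mathbb R^N$. It is therefore nonzero at some $B$ in this open set, and $\operatorname{im}[B_0\ B]$ is the graph of an element of $\mathcal W$. ∎

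We now come to the main result.

**Theorem 1.** *Let $E$ have full column rank, let $\Phi$ be symmetric, and let the data satisfy (1). With $\rho=\min_{W\in\mathcal W}\operatorname{rank}(Z-EW)$,*

$$\operatorname{cl}\Sigma=\{\Theta\in\hat\Sigma\mid\operatorname{rank}\Lambda_\Theta T\le\operatorname{rank}T-\rho\}.\tag{5}$$

*Moreover:*

- *(a) If $E_x=0$ or $\Phi_{11}\prec0$, then $\Sigma=\hat\Sigma$.*
- *(b) If $\operatorname{im}T\supseteq\mathbb R^p\times\{0\}$, then $\operatorname{cl}\Sigma=\hat\Sigma$.*

*Proof.* Let $\mathcal L_\Theta=\ker\Lambda_\Theta T$, the preimage of the graph of $\Theta$. The identity $T\Gamma_W=Z-EW$ and Lemma 2 give

$$\Theta\in\Sigma\iff\mathcal L_\Theta\text{ is feasible},\qquad\Theta\in\hat\Sigma\iff\mu_\Phi(\mathcal L_\Theta)\ge N.\tag{6}$$

*Step 1: the inclusion "⊆" and (a).* By (6), $\Sigma\subseteq\hat\Sigma$. If $\Lambda_\Theta(Z-EW)=0$ with $W\in\mathcal W$, then

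$$\rho\le\dim(\operatorname{im}T\cap\ker\Lambda_\Theta)=\operatorname{rank}T-\operatorname{rank}\Lambda_\Theta T.$$

The right-hand side of (5) is closed, since $U$ in (3) ranges over a compact set and upper bounds on the rank are closed conditions. This proves "⊆".

For $\Theta\in\hat\Sigma$, take an $N$-dimensional subspace of $\mathcal L_\Theta$ on which $\Phi$ is nonnegative. If $\Phi_{11}\prec0$, it meets $\mathcal V$ only in $0$. The same holds if $E_x=0$, because then $\mathcal L_\Theta\cap\mathcal V=\{0\}$. In both cases the subspace is a graph, which proves (a).

*Step 2: a regular subspace.* Let $\Theta$ belong to the right-hand side of (5). Put $\mathcal L_0=\mathcal L_\Theta$ and $\ell=\dim\mathcal L_0$. The rank condition says $\ell\ge\dim\ker T+\rho$. For a minimizer $W$ in the definition of $\rho$, the subspace $\ker T+\operatorname{im}\Gamma_W$ is therefore feasible and has dimension at most $\ell$.

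Let $\mathcal L\supseteq\ker T$ be feasible and of least dimension. We claim that it is regular. Otherwise there is a nonzero $v\in\mathcal L\cap\mathcal L^\Phi\cap\mathcal V$. Since $v\notin\ker T$, some linear functional $f$ vanishes on $\ker T$ and has $f(v)=1$. On $\mathcal L$, the map $h\mapsto h-f(h)v$ preserves both $Jh$ and $h^\top\Phi h$. Its image $\mathcal L\cap\ker f$ is thus feasible, contains $\ker T$, and is smaller than $\mathcal L$, a contradiction.

Hence there are regular feasible subspaces that contain $\ker T$ and have dimension at most $\ell$. Let $\mathcal L_1$ be one of largest dimension.

*Step 3: approximation of $\mathcal L_0$.* We construct a basis $[K\ B_0]$ of $\mathcal L_0$ and a matrix $B_1$ such that

$$F(t)=[K\ \ B(t)],\qquad B(t)=(1-t)B_0+tB_1,$$

has a feasible image for all but finitely many $t\in[0,1]$.

Suppose first that $\dim\mathcal L_1=\ell$. For $i=0,1$, Lemma 2 provides a matrix $S_i$ with $d$ independent columns in $T\mathcal L_i\cap\ker L$ and $S_i^\top PS_i\succeq0$. Take $O$ and $S(t)$ from Lemma 1. Choose $B_0=[HS_0\ \ C_0]$ and $B_1=[HS_1O\ \ C_1]$ such that $[K\ B_i]$ is a basis of $\mathcal L_i$. The conditions

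$$\operatorname{rank}JF(t)=N,\qquad\operatorname{rank}\begin{bmatrix}F(t)^\top\Phi F(t)\\JF(t)\end{bmatrix}=\ell$$

hold at $t=1$, and hence for all but finitely many $t$. For these $t$, the matrix $F(t)$ has full column rank and a regular image. In addition, $S(t)=THS(t)$ spans a $d$-dimensional subspace of $\mathcal C\cap\operatorname{im}TF(t)$. By Lemmas 2 and 3, $\operatorname{im}F(t)$ is feasible.

Suppose now that $\dim\mathcal L_1<\ell$, and let $\mathcal E=\mathcal V\cap\mathcal L_1^\Phi$. Regularity gives $\mathcal E\cap\mathcal L_1=\{0\}$. For any $e\notin\mathcal L_1$, the feasible subspace $\mathcal L_1+\mathbb Re$ is not regular, by maximality. It therefore contains a nonzero $v\in\mathcal V$ that is $\Phi$-orthogonal to all of it. Then $v\in\mathcal E$, so $v\notin\mathcal L_1$ and $e\in\mathcal L_1+\mathcal E$. This shows $\mathcal L_1\oplus\mathcal E=\mathbb R^{q+N}$.

If $e$ itself lies in $\mathcal E$, then $v$ is a multiple of $e$, so $e^\top\Phi e=0$. By polarization, $\mathcal E$ is $\Phi$-orthogonal to itself as well as to $\mathcal L_1$. Thus $\mathcal E\subseteq\mathcal V\cap\ker\Phi$.

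It follows that every $\mathcal L$ with $\mathcal L+\mathcal E=\mathbb R^{q+N}$ is feasible. Indeed, for $W\in\mathcal W$, adding vectors of $\mathcal E$ moves the columns of $\Gamma_W$ into $\mathcal L$ without changing the lower block or the QMI. Now take any basis $[K\ B_0]$ of $\mathcal L_0$ and any $B_1$ of the same size as $B_0$ with $\operatorname{im}[K\ B_1]\supseteq\mathcal L_1$. Then $\operatorname{im}F(t)+\mathcal E=\mathbb R^{q+N}$ holds at $t=1$, and hence for all but finitely many $t$.

*Step 4: approximation of $\Theta$.* Write $TB(t)=\begin{bmatrix}Y_t\\X_t\end{bmatrix}$. Since $TB_0$ has full column rank and $Y_0=\Theta X_0$, the matrix $X_0$ has full column rank. For small $t$,

$$\Theta_t=\Theta+(Y_t-\Theta X_t)X_t^\dagger$$

therefore satisfies $\Theta_tX_t=Y_t$, and $\Theta_t\to\Theta$ as $t\to0$. Because $\mathcal L_{\Theta_t}\supseteq\operatorname{im}F(t)$, Step 3 gives $\Theta_t\in\Sigma$ for all small $t>0$. This proves (5).

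Under the hypothesis of (b), $\operatorname{rank}\Lambda_\Theta T=p$ for every $\Theta$. The rank condition in (5) holds for $\Theta_{\rm tr}$, and so it holds for all $\Theta$. ∎

Case (b) applies whenever $\operatorname{im}E\supseteq\mathbb R^p\times\{0\}$ or $[E\ Z]$ has full row rank. The integer $\rho$, for which we give no closed formula, is needed only outside (a) and (b). Section VI shows that neither the closure nor the rank condition can be omitted from (5).

## IV. ANALYSIS

In this section, we first determine when (3) reduces to a single QMI. We then ask which noise sets permit such a reduction.

**Lemma 4.** *Let $P'$ be symmetric and let $\mathcal A=\{\Theta\mid L'\Gamma_\Theta=0,\ \Gamma_\Theta^\top P'\Gamma_\Theta\succeq0\}$ be nonempty. The union of the graphs of its elements is a dense subset of $\mathcal C'=\{z\mid L'z=0,\ z^\top P'z\ge0\}$. Moreover, $\mathcal A$ is a primal QMI set if and only if $L'=0$ or $P'$ is positive or negative semidefinite on $\ker L'$.*

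*Proof.* The set $\mathcal A$ consists of the matrices whose graphs lie in $\mathcal C'$. For $z\in\mathcal C'$ and $\Theta\in\mathcal A$, apply Lemma 1 to $S_0=[z\ 0\ \cdots\ 0]$ and $S_1=\Gamma_\Theta$. The lower block of $S(t)$ is invertible for all but finitely many $t$. For these $t\in[0,1]$, the image of $S(t)$ is the graph of an element of $\mathcal A$. The first column tends to $z$ as $t\to0$, which proves density.

If $L'=0$, then $\mathcal A=\mathcal Q(P')$. If $P'$ is semidefinite on $\ker L'$, then $\mathcal C'$ is a subspace, say $\ker D$, and $\mathcal A=\mathcal Q(-D^\top D)$.

Conversely, let $L'\ne0$ and $\mathcal A=\mathcal Q(\Pi)$. Density, applied to both descriptions, gives $\mathcal C'=\{z\mid z^\top\Pi z\ge0\}$. This cone has no interior point, so $\Pi\preceq0$ and $\mathcal C'=\ker\Pi$. If $P'$ were indefinite on $\ker L'$, then $\mathcal C'$ would be a proper subset of $\ker L'$ containing a nonempty open subset of $\ker L'$. It could then not be a subspace. ∎

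Choose a basis $[V_+\ V_-\ V_0]$ of $\ker L$ in which $P$ has the matrix $\operatorname{diag}(I_{\nu_+},-I_{\nu_-},0_{\nu_0})$. Lemma 2 with $\mathcal G=\mathbb R^{p+n}$ yields

$$\nu_++\nu_0-d=\mu(\Phi)-N.\tag{7}$$

Since $\Sigma$ is nonempty, $d\le n$ and $\mu(\Phi)\ge N$. The cases in the next theorem are therefore exhaustive.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

*(i) If $d<n$, the only primal QMI set containing $\hat\Sigma$ is $\mathbb R^{p\times n}$.*

*(ii) If $d=n$, then*

$$\hat\Sigma=\{\Theta\mid L\Gamma_\Theta=0,\ \Gamma_\Theta^\top P\Gamma_\Theta\succeq0\}.$$

*This is a primal QMI set if and only if $L=0$ or $\nu_+\nu_-=0$.*

*(iii) If $\mu(\Phi)>N$, the only dual QMI set containing $\hat\Sigma$ is $\mathbb R^{p\times n}$.*

*(iv) If $\mu(\Phi)=N$, then*

$$\hat\Sigma=\{\Theta\mid\Lambda_\Theta V_0=0,\ \Lambda_\Theta(V_-V_-^\top-V_+V_+^\top)\Lambda_\Theta^\top\succeq0\}.$$

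*This is a dual QMI set if and only if $\nu_0=0$ or $\nu_+\nu_-=0$.*

*Proof.* (i) Take $\Theta\in\hat\Sigma$ with $U$ as in (3), and $h\ne0$ with $h^\top U=0$. Then $\Theta+uh^\top\in\hat\Sigma$ for every $u$. The graphs of these matrices cover the dense set $\{(y,x)\mid h^\top x\ne0\}$. Hence $\hat\Sigma\subseteq\mathcal Q(\Pi)$ forces $\Pi\succeq0$.

(ii) Here $U$ in (3) is invertible, and Lemma 4 applies.

For (iii) and (iv), we use the standard description of nonnegative subspaces [13]. A vector $V_+a+V_-b+V_0c$ lies in $\mathcal C$ if and only if $\|b\|\le\|a\|$. On any subspace of $\mathcal C$, the map $a\mapsto b$ is thus a well-defined contraction, which we extend by zero on the orthogonal complement of its domain. Every subspace of $\mathcal C$ consequently lies in one of the form

$$\operatorname{im}[V_++V_-\Delta\ \ \ V_0]\subseteq\mathcal C,\qquad\|\Delta\|\le1,\tag{8}$$

and these have dimension $\nu_++\nu_0$.

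(iii) Take $\Theta\in\hat\Sigma$ and a $d$-dimensional subspace of $\mathcal C$ in its graph. By (7) and (8), this subspace extends to a subspace $\mathcal D\subseteq\mathcal C$ of dimension $d+1$. Then $\Lambda_\Theta\mathcal D\subseteq\mathbb Ru$ for some $u\ne0$. For every $h$, also $\Lambda_{\Theta+uh^\top}\mathcal D\subseteq\mathbb Ru$. The kernel of this map on $\mathcal D$ has dimension at least $d$, so $\Theta+uh^\top\in\hat\Sigma$. The row spaces of the matrices $\Lambda_{\Theta+uh^\top}$ cover the dense set $\{(a,b)\mid a^\top u\ne0\}$. Any dual multiplier that is valid on $\hat\Sigma$ is therefore positive semidefinite.

(iv) By (7), the $d$-dimensional subspaces of $\mathcal C$ are exactly those in (8). Hence $\Theta\in\hat\Sigma$ if and only if $\Lambda_\Theta V_0=0$ and $\Lambda_\Theta V_+=-\Lambda_\Theta V_-\Delta$ for some $\|\Delta\|\le1$. Douglas' lemma [14] states that $A=B\Delta$ for some $\|\Delta\|\le1$ if and only if $AA^\top\preceq BB^\top$. This gives the formula.

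Up to the order of its blocks, $\Lambda_\Theta^\top$ equals $\Gamma_{-\Theta^\top}$, so Lemma 4 applies with $L'=V_0^\top$. Since $[V_+\ V_-\ V_0]^\top$ is surjective, $V_-V_-^\top-V_+V_+^\top$ is indefinite on $\ker V_0^\top$ exactly when $\nu_+\nu_->0$. ∎

Theorem 2 describes $\Sigma$ in case (a) of Theorem 1 and $\operatorname{cl}\Sigma$ in case (b). For bounded ellipsoidal noise, the existence of an exact dual QMI is known [5], [7]. Rank-one perturbations like those in (i) and (iii) also appear in the proof of [7, Lemma 3.7].

Next, we specialize to the setting of [1].

**Corollary 1.** *Let $E_y=I$ and $E_x=0$, and let $U$ be a basis of $\operatorname{im}X$. Then $M\succeq0$, $d=\operatorname{rank}X$, and*

$$\Sigma=\{\Theta\mid L\Gamma_\Theta U=0,\ U^\top\Gamma_\Theta^\top P\Gamma_\Theta U\succeq0\}.$$

*If $X$ has full row rank, the following hold in addition.*

- *(a) If some consistent noise matrix satisfies its QMI strictly, then $M\succ0$ and $\Sigma=\mathcal Q(P)$.*
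- *(b) Let $\Phi=\operatorname{diag}(-Q,R)$ with $Q,R\succ0$, and let $k=\dim\ker M$. Then $k\le p$, and $\Sigma$ is a primal QMI set if and only if $k\in\{0,p\}$. Furthermore, $\Sigma=\{\Theta_{\rm tr}\}$ if and only if $k=p$.*

*Proof.* The subspace $\ker T=\{(Yg,g)\mid Xg=0\}$ lies in the graph of every consistent noise matrix. Hence $M\succeq0$ and $d=\operatorname{rank}X$. Since $\ker L\subseteq\operatorname{im}T=\mathbb R^p\times\operatorname{im}X$, any $U$ in (3) spans $\operatorname{im}X$. Theorem 1(a) gives the formula.

Now let $X$ have full row rank, so that $T$ is surjective. In (a), strictness gives $M\succ0$, and thus $L=0$.

In (b), both $\Phi$ and $[K\ H]$ are invertible. With $K_0$ as in Lemma 2, we have $K_0^\top\Phi K=0$, so $K_0^\top\Phi H$ has rank $k$. Hence $\operatorname{rank}L=k$. For $\mathcal G=\mathbb R^{p+n}$, the matrix (4) is congruent to $\Phi$, which gives $\nu_0=0$. By (7), $\nu_+=n$, and therefore $\nu_-=p-k$. Theorem 2(ii) yields the first equivalence. By Lemma 4, $\Sigma$ is a single point exactly when $\mathcal C$ is an $n$-dimensional subspace, that is, when $\nu_-=0$. ∎

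Part (a) is [1, Theorem 1]. For invertible $M$, the matrix $H$ does not change if $T^\dagger$ is replaced by another right inverse. The choice $\begin{bmatrix}-I&YG\\0&G\end{bmatrix}$ with $XG=I$ gives the formula stated there. Part (b) shows that the linear constraint in (3) cannot in general be absorbed into the QMI.

We now turn to the converse. It rests on the fact that a QMI set is determined by its rank-one directions at an interior point.

**Lemma 5.** *Let $m\ge2$, and let $\mathcal Q\subseteq\mathbb R^{p\times m}$ be a primal QMI set with $0\in\operatorname{int}\mathcal Q$. There are $A=A^\top$, $B\succ0$ and $C$ such that*

$$\mathcal Q=\{D\mid(I+C^\top D)^\top B^{-1}(I+C^\top D)\succeq D^\top AD\}.\tag{9}$$

*For any set of this form, any $x\ne0$ and any $s\ne0$,*

$$ux^\top/s\notin\mathcal Q\iff(s+u^\top Cx)^2<(u^\top Au)(x^\top Bx).\tag{10}$$

*Two such sets with the same elements of rank one are equal.*

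*Proof.* Let $\mathcal Q=\mathcal Q(\Pi)$. If $\Pi\succeq0$, take $A=0$, $B=I$, $C=0$. Otherwise, we claim that $\Pi_{22}\succ0$. We have $\Pi_{22}\succeq0$, so suppose $x^\top\Pi_{22}x=0$ with $x\ne0$. Every $(y',x')$ near $(0,x)$ lies in the graph of the small matrix $y'x'^\top/\|x'\|^2$. Thus $(0,x)$ is a local minimum of the quadratic form, which forces $\Pi\succeq0$, a contradiction. Now (9) holds with $B=\Pi_{22}^{-1}$, $C=\Pi_{12}B$ and $A=\Pi_{12}B\Pi_{21}-\Pi_{11}$.

For $D=ux^\top$, the difference of the two sides in (9) is positive definite on $\ker x^\top$. It is therefore positive semidefinite exactly when its determinant is nonnegative. By the matrix determinant lemma, this determinant equals

$$\det(B^{-1})\left[(1+u^\top Cx)^2-(u^\top Au)(x^\top Bx)\right].$$

Replacing $x$ by $x/s$ proves (10).

The set of excluded $s$ is nonempty exactly when $u^\top Au>0$. If this never happens, then $A\preceq0$ and $\mathcal Q=\mathbb R^{p\times m}$. Otherwise, for such $u$, the excluded set is an interval with $0$ removed. Its midpoint and radius determine the polynomials $u^\top Cx$ and $(u^\top Au)(x^\top Bx)$ on a nonempty open set, and hence everywhere. This fixes $C$, and it fixes $(A,B)$ up to $(\lambda A,B/\lambda)$ with $\lambda>0$, which leaves (9) unchanged. ∎

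**Theorem 3.** *Let $2\le n\le N$. Let $\mathcal W\subseteq\mathbb R^{p\times N}$ be any closed set whose interior $\mathcal O$ is nonempty, connected and dense in $\mathcal W$. The following are equivalent.*

- *(a) The set $\{\Theta\mid Y-\Theta X\in\mathcal W\}$ is a primal QMI set whenever $X\in\mathbb R^{n\times N}$ has full row rank and $Y=\Theta_{\rm tr}X+W$ with $W\in\mathcal O$.*
- *(b) $\mathcal W$ is a primal QMI set.*

*Proof.* Statement (a) says that the *sections* $\{D\mid W+DX\in\mathcal W\}$ with $W\in\mathcal O$ are primal QMI sets. Each section has $0$ in its interior.

By (9), at any interior point of a primal QMI set there is a defining QMI that holds strictly. Corollary 1(a) then shows that the sections through this point are primal QMI sets. In particular, (b) implies (a). Now assume (a).

*Step 1: for each $W\in\mathcal O$, there is a primal QMI set $\mathcal Q_W$ that has $W$ in its interior and agrees with $\mathcal W$ on $\{W'\mid\operatorname{rank}(W'-W)\le2\}$.*

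By translation, let $W=0$. Write the section belonging to $X$ in the form (9), with matrices $A_X,B_X,C_X$. For $x=X^\top\xi\ne0$, (10) gives

$$ux^\top/s\notin\mathcal W\iff(s+u^\top C_X\xi)^2<(u^\top A_Xu)(\xi^\top B_X\xi).\tag{11}$$

The left-hand side does not depend on $X$. Hence the open set $\mathcal U=\{u\mid u^\top A_Xu>0\}$ is the same for any two regressors whose row spaces share a nonzero vector. Since $n\ge2$, any two row spaces are linked in this way through a third, so $\mathcal U$ is independent of $X$. If $\mathcal U$ is empty, every section is the whole space, and we take $\mathcal Q_W=\mathbb R^{p\times N}$.

Otherwise, fix $u_0\in\mathcal U$ and scale so that $u_0^\top A_Xu_0=1$ for all $X$. For fixed $x$, the midpoints and radii of the intervals in (11), taken over $u\in\mathcal U$, determine

$$A_X,\qquad b(x):=\xi^\top B_X\xi,\qquad c(x):=C_X\xi.$$

Thus $A_X=A$ is independent of $X$, and $b,c$ are well defined on $\mathbb R^N$, with value zero at $0$.

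On every plane through $0$, the map $c$ is linear and $b$ is a positive definite quadratic form. Hence $c(x)=Cx$ for a matrix $C$. Moreover, $b$ satisfies the parallelogram law, so its polarization is additive in each argument, as shown by Jordan and von Neumann [15]. The polarization is homogeneous because it is so on every plane. Therefore $b(x)=x^\top Bx$ with $B\succ0$.

Define $\mathcal Q_W$ by (9) with these $A,B,C$. Its sections through $0$ are primal QMI sets. By (10) and (11), they have the same rank-one elements as the sections of $\mathcal W$, so they coincide with them by Lemma 5. Every matrix of rank at most two has the form $DX$ for some $X$, which completes the step.

*Step 2: $\mathcal Q_W$ does not depend on $W$.* Let $W'\in\mathcal O\cap\operatorname{int}\mathcal Q_W$ with $\operatorname{rank}(W'-W)\le1$. Both $\mathcal Q_W$ and $\mathcal Q_{W'}$ agree with $\mathcal W$ on the rank-one perturbations of $W'$. They are thus equal by Lemma 5.

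Take a box around $W$ inside $\mathcal O\cap\operatorname{int}\mathcal Q_W$. Every point of it is reached from $W$ by changing one entry at a time, so $W\mapsto\mathcal Q_W$ is locally constant. By connectedness, it equals one set $\mathcal Q$ on all of $\mathcal O$. Taking closures gives $\mathcal W\subseteq\mathcal Q$.

*Step 3: $\mathcal Q\subseteq\mathcal W$.* We first note that

$$W\in\mathcal O,\quad W'\in\operatorname{int}\mathcal Q,\quad\operatorname{rank}(W'-W)\le1\quad\Longrightarrow\quad W'\in\mathcal O.\tag{12}$$

Indeed, for all small $D$ we have $W+D\in\mathcal O$ and $W'+D\in\mathcal Q$. Step 1 at $W+D$ then gives $W'+D\in\mathcal W$.

Write $\mathcal Q=\mathcal Q(\Phi)$ such that some $W_0\in\mathcal O$ is a strict solution. Let $W_1$ be any strict solution. Choose $\Phi$-orthonormal bases $a_1,\dots,a_N$ and $b_1,\dots,b_N$ of the graphs of $W_0$ and $W_1$. By a singular value decomposition, we may assume $a_i^\top\Phi b_j=0$ for $i\ne j$. Then

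$$F_k=[b_1\ \cdots\ b_k\ \ a_{k+1}\ \cdots\ a_N],\qquad k=0,\dots,N,$$

satisfies $F_k^\top\Phi F_k=I$.

After an arbitrarily small perturbation of the $2N$ vectors, every $F_k$ has an invertible lower block. Its image is then the graph of a strict solution $W^{(k)}$, where $W^{(0)}\in\mathcal O$ and $W^{(N)}$ is arbitrarily close to $W_1$. Consecutive graphs share an $(N-1)$-dimensional subspace, so consecutive matrices differ by rank at most one. By (12), $W^{(N)}\in\mathcal O$, and hence $W_1\in\mathcal W$.

Finally, for $W\in\mathcal Q$, apply Lemma 1 to $S_0=\Gamma_W$ and $S_1=\Gamma_{W_0}$. For small $t>0$, the image of $S(t)$ is the graph of a strict solution, and these solutions converge to $W$. Thus $W\in\mathcal W$. ∎

Theorem 3 covers every closed convex noise set with an interior point, and it requires neither convexity nor boundedness. For $p=1$ and convex $\mathcal W$, it corresponds to the classical characterization of ellipsoids and convex quadrics by their sections; see [16]. For $p\ge2$, only the special sections produced by data are available, and matrix inequalities take the place of quadrics.

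The condition $n\ge2$ cannot be dropped. For $p,N\ge2$, the Frobenius unit ball has the same rank-one elements as the spectral unit ball but differs from it. By Lemma 5, it is not a primal QMI set. For $n=1$, however, all its sections through interior points are Euclidean balls.

## V. ESTIMATOR DESIGN

We now put the parameterization into the form needed for synthesis. Let $d=n$ and split $L=[L_y\ \ L_x]$. Let $\Theta_c=-L_y^\dagger L_x$, and let $B_w$ be a basis of $\ker L_y$.

**Corollary 2.** *If $d=n$, then $\hat\Sigma=\{\Theta_c+B_w\Delta\mid\Delta\in\mathcal Q(P_\Delta)\}$, where*

$$P_\Delta=\begin{bmatrix}B_w&\Theta_c\\0&I\end{bmatrix}^\top P\begin{bmatrix}B_w&\Theta_c\\0&I\end{bmatrix}.$$

*Proof.* The equation $L_y\Theta+L_x=0$ is solved by $\Theta_{\rm tr}$. Its solutions are therefore the matrices $\Theta_c+B_w\Delta$. Substituting them in Theorem 2(ii) gives the claim. ∎

Consider a system with state $x_k$, performance input $w_{\mathrm p,k}$ and measured output $y_k$, whose unknown matrices are collected in $\Theta$. Corollary 2 yields

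$$\begin{bmatrix}x_{k+1}\\y_k\end{bmatrix}=\Theta_cz_k+B_ww_k,\qquad z_k=\begin{bmatrix}x_k\\w_{\mathrm p,k}\end{bmatrix},\qquad w_k=\Delta z_k,\quad\Delta\in\mathcal Q(P_\Delta).$$

This is a linear fractional transformation with one primal QMI, which is the uncertainty model used by the $\mathcal H_\infty$ estimator synthesis in [1, Theorem 4]. Since $\Sigma\subseteq\hat\Sigma$, any bound certified for it holds for the true system. In case (a) of Theorem 1, the model contains no inconsistent system. In case (b), it adds only limits of consistent systems. We make no claim that the subsequent synthesis is lossless.

If $d<n$ in either of these cases, Theorem 2(i) shows that the data imply no nontrivial primal QMI for $\Theta$. Additional knowledge, such as the prior used in [9], is then necessary to obtain one.

## VI. NUMERICAL EXAMPLES

The following examples are small enough to be checked by hand.

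*1) No Slater point.* Let $p=N=2$, $n=1$, $E_y=I$, $E_x=0$ and $\Phi=\operatorname{diag}(-I,I)$, with

$$X=[1\ \ 0],\qquad Y=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

Then $M=0$, $k=1$ and $\Sigma=\{0\}\times[-1,1]$. No primal QMI describes this segment, whereas Corollary 2 represents it exactly.

*2) A noisy regressor and a nonconvex noise set.* Let $p=2$, $n=N=1$, $E=I_3$, $\Phi=\operatorname{diag}(-1,1,-1,1)$ and $Z=[0\ \ 0\ \ \sqrt2]^\top$. Then $M=-1$, $d=1$, $L=0$ and $P=\operatorname{diag}(-1,1,1)$. Theorem 1(b) gives

$$\operatorname{cl}\Sigma=\{(\theta_1,\theta_2)\mid\theta_1^2\le1+\theta_2^2\}.$$

The regressor is noisy, so [1] does not apply. Since $\mu(\Phi)=2>N$, every dual QMI that is valid on $\Sigma$ is trivial.

*3) The closure is needed.* Let $p=n=N=1$, $E=I_2$, $\Phi=\operatorname{diag}(-1,0,1)$ and $Z=[2\ \ 0]^\top$. Then $\Sigma=\mathbb R\setminus\{0\}$ and $\hat\Sigma=\mathbb R$.

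*4) The rank condition is needed.* Let $p=q=1$, $n=N=2$ and $\Phi=\operatorname{diag}(1,1,-1)$, with

$$E=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad Z=\begin{bmatrix}0&0\\0&0\\1&-1\end{bmatrix}.$$

Consistency means $\theta_1W=\theta_2[1\ \ {-1}]$ for some $W=[w_1\ \ w_2]$ with $w_2^2\ge1+w_1^2$. Hence $\Sigma=\{0\}$. On the other hand, $d=1$ and $\mathcal C=\operatorname{im}E$, so $\hat\Sigma=\{\theta_1=0\}$. Here $\rho=\operatorname{rank}T=2$, and (5) removes exactly the inconsistent parameters.

## VII. CONCLUSION

We extended the consistent primal parameterization of [1] to data without a Slater point, to rank-deficient regressors and to noisy regressors, in general up to closure. The integers $n-d$ and $\mu(\Phi)-N$, together with $L$ and the inertia of $P$ on $\ker L$, decide whether the parameterized set is a single primal or dual QMI. For exact regressors of dimension at least two, QMI sets are the only closed noise sets with connected and dense interior that always lead to a single primal QMI. The shift structure of measurement noise along one trajectory is not part of model (1) and is not treated here.
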